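# A CAPACITY THEOREM FOR BEST LLM JUDGE IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One human label scores every candidate LLM judge on an item, so a careful choice of items can reduce the cost of finding the best judge. We determine how far this cost can be reduced. Suppose that the best of $M$ judges has error rate at most $\eta$ and leads the others by at least $\Delta$, with $\eta+\Delta<1/2$. The predictions and human labels are otherwise arbitrary. As $M$ grows, the minimax number of labels needed for correct selection is $(1+o(1))\log M/C(\eta,\Delta)$, where

$$C(\eta,\Delta)=\frac12\int_0^\Delta\log\left(1+\frac{2x}{(\eta+\Delta-x)^2}\right)dx .$$

The constant is the same for every number of label classes. A sequential procedure attains it without knowing $\eta$ or $\Delta$, and below this budget the worst-case probability of correct selection tends to zero. We also find the exact constant for two-stage designs whose pilot is a vanishing share of the budget. It equals the constant for uniform labeling, and for small gaps sequential labeling needs only a $2\eta$ fraction as many labels. The sequential result follows from a capacity formula that holds for every evaluation score on finite label sets.

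## 1 INTRODUCTION

### 1.1 Motivation and contributions

Choosing an LLM judge means choosing among models, prompts, and rubrics, and the combinations multiply quickly. Their predictions on a pool of items are cheap to collect. The human labels needed to compare them are expensive. Anonymous (2026) formulates the resulting problem as maximizing the probability of correct selection (PCS) under a labeling budget. That paper observes that a label informs all comparisons at once, and it proposes Weighted Pairwise Discrepancies (WPD), in which a uniform pilot guides one optimized labeling stage.

The oracle version of WPD optimizes a variance-based surrogate for one estimator. The underlying question remains: how many labels does correct selection require when every labeling rule and every selection rule is allowed? An answer must account for the arbitrary way in which judges can share errors. It should also identify the leading constant, since the savings that matter in practice are constant factors. We give such an answer in the minimax sense.

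On the theoretical side, we show that PCS has a sharp threshold in the budget (Theorem 6.2). The threshold is determined by an optimization over joint distributions of a single prediction and a single human label. For categorical labels we solve this optimization in closed form, at every error level and gap with $\eta+\Delta<1/2$ (Theorem 6.4). To our knowledge, previous minimax bounds for agnostic active learning over general classes were tight only up to constant or logarithmic factors.

On the methodological side, we construct a procedure that attains the threshold. It keeps a weight for each judge and uses the weighted vote on an item to decide whether to consult a human. It needs no model of the human labels. We also prove a finite-sample regret bound with the optimal small-gap constant for every $M$ (Proposition 6.5).

For the design of labeling studies, we obtain the exact value of sequential feedback. For small gaps, sequential labeling needs about $2\eta^2\log M/\Delta^2$ labels. Uniform labeling needs about $\eta\log M/\Delta^2$, and no two-stage design with a small pilot improves on this in the worst case.

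### 1.2 Related literature

**Active model selection and best-arm identification.** Active model selection chooses items by committee disagreement, variance reduction, or information gain under a working model (Karimi et al., 2021; Hara et al., 2024; Okanovic et al., 2025; Kay et al., 2025). WPD draws on large-deviation allocation (Glynn & Juneja, 2004), whose attainability by adaptive algorithms is studied by Komiyama et al. (2022) and Degenne (2023). The large-deviation analyses fix the number of candidates and ask how fast the error probability decays. We let the number of candidates grow and locate the budget at which reliable selection becomes possible.

**Agnostic active learning.** Lower bounds of order $\eta^2/\Delta^2$ go back to Kääriäinen (2006) and Beygelzimer et al. (2009). General upper bounds long carried an additional disagreement factor (Hanneke & Yang, 2015). The closest earlier result is that of Hanneke (2025), who removes this factor from the leading term for VC classes. That bound holds up to universal constants and lower-order terms, and its algorithm may return a classifier outside the class. Here the output must be a candidate judge, and we obtain the exact constant for finite classes. Katz-Samuels et al. (2021) and Price & Zhou (2023) give guarantees adapted to the given class, which complement ours. Our procedure shares with the latter the use of multiplicative weights to produce a shortlist.

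**Information-theoretic methods.** Information gain underlies query by committee (Freund et al., 1997) and active learning with a known noise model (Naghshvar et al., 2015). Sugiyama & Uchida (2026) derive label lower bounds from lossy compression. We use the comparison of regret with information due to Russo & Van Roy (2016), and its combination with minimax duality (Bubeck et al., 2015). Our labeling rule adapts the duality behind exploration by optimization (Lattimore & Szepesvári, 2020; Lattimore & György, 2021). Castro et al. (2023) similarly derive query probabilities from a one-step inequality for weighted experts. Our lower bounds adapt random coding and the strong converse (Shannon, 1948; Wolfowitz, 1957) to a decoder that chooses which coordinates to read.

## 2 PROBLEM SETUP

In this section, we describe the labeling problem and its minimax cost. There are $N$ items and $M$ judges. Judge $j$ predicts $g_{ij}\in\mathcal G$ on item $i$, whose human label is $Y_i\in\mathcal Y$. Both sets are finite. The *panel* $(g_{ij})$ is known, and the labels are fixed but hidden.

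A score $\ell(g,y)\in[0,1]$ measures agreement. After adding a constant, we may assume that its maximum is one. Write

$$L=1-\ell,\qquad e_j=\frac1N\sum_{i=1}^N L(g_{ij},Y_i),\qquad b\in\arg\min_j e_j ,$$

with ties broken by a fixed rule. The *gap* is $\min_{j\ne b}(e_j-e_b)$. All logarithms are natural.

A *procedure with budget $B$* requests at most $B$ labels and returns a judge $\widehat b$. Each decision may depend on the panel, earlier labels, and external randomness. Its *regret* is $e_{\widehat b}-e_b$, and its PCS is $\Pr(\widehat b=b)$.

A procedure is *two-stage with pilot $B_1$* if it commits to all remaining requests after seeing at most $B_1$ labels. It uses *uniform labeling* if it requests $B$ independent uniformly drawn items. In both cases the final selection rule is unrestricted.

Let $B^*(M,\eta,\Delta,\delta)$ be the smallest budget such that every panel of $M$ judges, on any number of items, admits a procedure with

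$$\mathrm{PCS}\ge1-\delta\quad\text{for all labels with }e_b\le\eta\text{ and gap at least }\Delta. \tag{1}$$

Define $B^*_{\mathrm{two}}$ in the same way for two-stage procedures with a prescribed pilot size.

## 3 LABELING OBJECTIVE AND LABELING PROBABILITIES

We introduce the quantity that governs selection in Section 3.1. Section 3.2 turns it into a labeling rule.

### 3.1 An information perspective on the design objective

Let $P$ be a distribution on $\mathcal G\times\mathcal Y$ with marginals $p$ and $q$. Define

$$e(P)=\mathbb E_PL,\qquad r(P)=\mathbb E_{p\otimes q}L-\mathbb E_PL,\qquad I(P)=\mathrm{KL}(P\,\|\,p\otimes q).$$

To interpret these quantities, temporarily put a prior on the labels. Let $P$ be the posterior distribution of $(g_{ib},Y_i)$. A judge drawn from the posterior of $b$ has expected excess loss $r(P)$ on item $i$. Labeling that item reveals at least $I(P)$ nats about $b$. When no item offers more than $c$ nats, the regret of such a judge is therefore at most

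$$R(\eta,c)=\max\Big\{\sum_w\nu_wr(P_w):\ \sum_w\nu_we(P_w)\le\eta,\ \ \max_wI(P_w)\le c\Big\}. \tag{2}$$

The maximum is over finite families $(P_w)$ with probability weights $(\nu_w)$. Only $\log M$ nats can be learned about $b$, which suggests that $\log M/c$ labels achieve regret $R(\eta,c)$.

Uniform labeling collects the average information across items. We define $R_{\mathrm u}(\eta,c)$ by replacing the last constraint in (2) with $\sum_w\nu_wI(P_w)\le c$.

### 3.2 Labeling probabilities

We now remove the prior. Fix a rate $c>0$ and a tolerance $\xi\in(0,1)$, and set

$$F(\eta)=\eta+R(\eta,c+2\xi).$$

For a level $\eta>0$, let $a\ge0$ be a supergradient of the concave function $R(\cdot,c+2\xi)$ at $\eta$. For a vote distribution $p$ on $\mathcal G$, define

$$H_p(g,y)=\sum_{g'}p(g')L(g',y)-F(\eta)-(1+a)\{L(g,y)-\eta\}.$$

A *labeling rule* consists of a labeling intensity $\pi\ge0$, an update $\psi(g,y)>0$ for labeled items, and an update $d(g)$ for unlabeled items. They must satisfy, for all $g$ and $y$,

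$$\sum_{g'}p(g')\psi(g',y)\le1,\qquad \sum_{g'}p(g')d(g')\le0, \tag{3}$$

$$\pi\{\log\psi(g,y)-c-\xi\}+d(g)\ge H_p(g,y). \tag{4}$$

Condition (3) keeps the total weight of the judges from increasing. Condition (4) makes the best judge gain at least $c+\xi$ in log weight per label, on average, while the weighted error exceeds $F(\eta)$ and $e_b\le\eta$. The constraints are convex in $(\pi,\pi\log\psi,d)$, and their number does not depend on $M$ or $N$.

## 4 ADAPTIVE LABELING AND SELECTION

In this section, we assemble the procedure for the budget $B=\lfloor\log M/c\rfloor$. It uses the levels $\xi,2\xi,\ldots,m\xi$, where $m=\lceil1/\xi\rceil+1$. Let $K\ge1$ be the bound in Lemma 6.1, maximized over these levels, and put

$$\gamma=\frac{\xi}{4K^2},\qquad T=\left\lceil\frac{4\log M}{\gamma\xi}\right\rceil,\qquad n_0=\left\lceil\sqrt{\log M}\right\rceil .$$

**Stage 1: Pilot labeling.** Label $n_0$ independent uniformly drawn items. Let $\widehat e_j$ be the average loss of judge $j$ on them.

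**Stage 2: Sequential labeling.** Start from weights $W_j=1/M$, and let $\lambda$ denote the current normalized weights. For $t=1,\ldots,T$:

1. Draw $n_0$ *nominees* independently from $\lambda$. Let $u_t$ be the smallest pilot error among all nominees so far.
2. Let $\eta_t$ be the largest level with $F(\eta_t)+3\xi\le u_t$. Stop if there is no such level or if $B$ labels have been requested.
3. Draw an item $i$ uniformly. Compute $p(g)=\sum_j\lambda_j\mathbf 1\{g_{ij}=g\}$ and the rule $(\pi,\psi,d)$ at level $\eta_t$.
4. With probability $\gamma\pi$, request $Y_i$ and multiply each $W_j$ by $\psi(g_{ij},Y_i)$. Otherwise multiply each $W_j$ by $1+\gamma d(g_{ij})$.

**Selection.** Return the nominee with the smallest pilot error.

Repeated requests count toward the budget. For fixed $\ell$, $c$, and $\xi$, the procedure takes $O(M\log M)$ arithmetic operations and solves $O(\log M)$ convex programs of fixed size.

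## 5 CATEGORICAL AND ORDINAL LABELS

In this section, we introduce the closed forms for two common scores. The *categorical score* is $\ell(g,y)=\mathbf 1\{g=y\}$, with at least two classes. The *ordinal score* is $\ell(g,y)=1-|g-y|$ on a finite subset of $[0,1]$ containing $0$ and $1$. In both cases $\mathcal G=\mathcal Y$.

For $e\ge0$ and $r>0$, write $s=e+r$ and define

$$C(e,r)=\frac12\int_0^r\log\left(1+\frac{2x}{(s-x)^2}\right)dx=\iint_{\substack{u,v\ge0\\u+v\le r}}\frac{du\,dv}{(e+u)^2+2v}, \tag{5}$$

$$C_{\mathrm u}(e,r)=\int_0^r\log\frac{s+x}{s-x}\,dx=e\log\frac{e}{e+r}+(e+2r)\log\frac{e+2r}{e+r}. \tag{6}$$

The second form of (5) follows by integrating over $v$ and setting $x=r-u$. Both functions are continuous, decrease in $e$, increase in $r$, and vanish as $r\downarrow0$.

For $s\le1/2$, $C(e,r)$ is the mutual information between two identically distributed bits that disagree with probability $e$ and would disagree with probability $s$ if independent. This quantity also appears as the Bernoulli rate–distortion function under a perfect-perception constraint (Blau & Michaeli, 2019).

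## 6 THEORETICAL INVESTIGATION

In this section, we establish the threshold for general scores and then evaluate it. Limits are taken as $M\to\infty$, with the score and the parameters $c,\eta,\Delta,\delta$ fixed. We first show that the labeling rule exists.

**Lemma 6.1 (Labeling rule).** *For every $c>0$, $\xi\in(0,1)$, and $\eta>0$, there is $K\ge1$ such that every vote distribution $p$ admits a solution of (3)–(4) with*

$$0\le\pi\le K,\qquad K^{-1}\le\psi\le K,\qquad |d|\le K.$$

*If $R_{\mathrm u}$ replaces $R$ in Section 3.2, the same holds for a suitable $a$, with $\pi$ independent of $p$.*

The next theorem shows that the resulting procedure attains (2) and that no procedure does better.

**Theorem 6.2 (Selection threshold).** *Fix any score and any $c>0$, and let $B=\lfloor\log M/c\rfloor$.*

*(a) For every $\zeta>0$, the procedure of Section 4 with sufficiently small $\xi$ satisfies*

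$$\Pr\{e_{\widehat b}-e_b\le R(e_b,c)+\zeta\}\longrightarrow1,$$

*uniformly over $N$, panels, and labels. A procedure using uniform labeling has the same guarantee with $R_{\mathrm u}$ in place of $R$.*

*(b) Let $\eta>0$ and $0<\Delta<R(\eta,c)$. Suppose $N/\log M\to\infty$ and $\log N=M^{o(1)}$. There are panels, and distributions over labels with $e_b\le\eta$ and gap at least $\Delta$, for which the largest average PCS of any procedure with budget $B$ tends to zero.*

Evaluating the threshold requires two facts. The first gives the least information that an accuracy advantage can carry. The second shows that mixing different types of items cannot make the problem harder.

**Lemma 6.3 (Information in an accuracy gap).**

*(a) For the categorical score, every $P$ with $r(P)>0$ satisfies*

$$I(P)\ge C(e(P),r(P))\qquad\text{and}\qquad I(P)\ge C_{\mathrm u}(e(P),r(P)).$$

*Whenever $e\ge0$, $r>0$, and $e+r\le1/2$, some binary $P$ has $e(P)=e$, $r(P)=r$, and $I(P)=C(e,r)$.*

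*(b) The function $(e,r)\mapsto rC(e,r)$ is jointly convex on $[0,\infty)\times(0,\infty)$.*

Together these results give the exact cost of problem (1).

**Theorem 6.4 (Exact label complexity).** *Consider the categorical or ordinal score. Let $\eta,\Delta>0$, $\eta+\Delta<1/2$, and $\delta\in(0,1)$. Then*

$$\frac{B^*(M,\eta,\Delta,\delta)}{\log M}\longrightarrow\frac1{C(\eta,\Delta)}.$$

*For any pilot size $B_1=o(\log M)$, including $B_1=0$,*

$$\frac{B^*_{\mathrm{two}}(M,\eta,\Delta,\delta)}{\log M}\longrightarrow\frac1{C_{\mathrm u}(\eta,\Delta)},$$

*and uniform labeling attains this second limit. Both limits are unchanged if the gap condition is dropped and success means regret below $\Delta$.*

As $\Delta\downarrow0$, equations (5) and (6) give

$$C(\eta,\Delta)\sim\frac{\Delta^2}{2\eta^2},\qquad C_{\mathrm u}(\eta,\Delta)\sim\frac{\Delta^2}{\eta}. \tag{7}$$

The lower bounds also cover designs such as WPD whose second stage uses independent inclusions with expected total budget $B$. Such designs use at most $(1+o(1))B$ labels with probability tending to one.

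Finally, the small-gap constant is available at every panel size if performance is measured by expected regret.

**Proposition 6.5 (Finite panels).** *Consider the categorical or ordinal score. For every panel, $\eta\ge0$, and integer $B\ge1$, there is a procedure with budget $B$ such that all labels with $e_b\le\eta$ satisfy*

$$\mathbb E(e_{\widehat b}-e_b)\le\eta\sqrt{\frac{2\log M}{B}}+\frac{8\log M}{3B}.$$

*The constant $2$ cannot be reduced, even if $8/3$ is replaced by a larger constant.*

This last procedure comes from the minimax theorem, and we do not claim that it is computationally efficient.

## 7 NUMERICAL ILLUSTRATION

Table 1 evaluates the two limits in Theorem 6.4 for a gap of one percentage point.

*Table 1: Limiting number of labels per unit of $\log M$ at $\Delta=0.01$.*

| Best judge's accuracy | Sequential, $1/C$ | Uniform or small pilot, $1/C_{\mathrm u}$ | Labels saved |
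|---|---|---|---|
| 80% | 953 | 2,099 | 55% |
| 90% | 325 | 1,098 | 70% |
| 95% | 147 | 597 | 75% |

These values describe the hardest panels as $M\to\infty$. A particular panel, especially a small one, can require fewer labels, and a two-stage design can improve on uniform labeling there. Our results do not determine the optimal two-stage cost when the pilot is a fixed positive share of the budget.

## A PROOFS

We prove the results in the order stated. We first record some properties of $R$ and $R_{\mathrm u}$ on $[0,\infty)^2$.

A point mass at a zero-loss pair is always feasible, so both functions take values in $[0,1]$. By Carathéodory's theorem, families of four distributions suffice. Compactness and continuity of $e,r,I$ then show that the maxima are attained and are jointly upper semicontinuous in $(\eta,c)$. Both functions are nondecreasing in each argument. Mixing two families shows that $R$ is concave in $\eta$ and that $R_{\mathrm u}$ is jointly concave.

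It follows that both are continuous in $\eta$. By Dini's theorem,

$$\sup_{0\le\eta\le1}\{R(\eta+\xi,c+2\xi)-R(\eta,c)\}\longrightarrow0\qquad\text{as }\xi\downarrow0, \tag{8}$$

and the same holds for $R_{\mathrm u}$.

### A.1 Proof of Lemma 6.1

*Proof.* **Labeling intensity.** Put $c_1=c+2\xi$, and let $\mathcal P_p$ be the set of joint distributions with first marginal $p$. For $P\in\mathcal P_p$,

$$\mathbb E_PH_p=r(P)-R(\eta,c_1)-a\{e(P)-\eta\}.$$

If $I(P)\le c_1$, then $r(P)\le R(e(P),c_1)$. The supergradient inequality therefore gives $\mathbb E_PH_p\le0$.

On $\mathcal P_p$, the function $\mathbb E_PH_p$ is linear and $I(P)$ is convex. Product distributions have $I=0<c_1$, so Slater's condition holds. Lagrange duality yields $\pi\ge0$ with

$$\mathbb E_PH_p\le\pi\{I(P)-c_1\}\qquad\text{for all }P\in\mathcal P_p. \tag{9}$$

Evaluating at a product distribution gives $\pi\le(1+a)/c_1$.

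For $R_{\mathrm u}$, take $(a,\pi)$ to be a joint supergradient at $(\eta,c_1)$. Both coordinates are nonnegative. Since $r(P)\le R_{\mathrm u}(e(P),I(P))$, inequality (9) holds with this single $\pi$ for every $p$.

**Weight updates.** For $K_0>1$, let $\Psi$ be the compact convex set of functions $\psi$ with values in $[K_0^{-1},K_0]$ that satisfy the first condition in (3).

Given $P\in\mathcal P_p$, let $z=P/(p\otimes q)$, with $z=1$ where the denominator vanishes. Then $\sum_gp(g)z(g,y)=1$ for every $y$, so

$$\psi_P=K_0^{-1}+(1-K_0^{-1})\min\{z,K_0\}\in\Psi.$$

Since $z(g,y)\le1/p(g)$, we have $\mathbb E_Pz\le|\mathcal G|$. Using $\log\min\{z,K_0\}\ge\log z-z/K_0$,

$$\mathbb E_P\log\psi_P\ge I(P)+\log(1-K_0^{-1})-|\mathcal G|/K_0\ge I(P)-\xi$$

for a large $K_0$ depending only on $\xi$ and $|\mathcal G|$. Together with (9), this gives

$$\min_{P\in\mathcal P_p}\ \max_{\psi\in\Psi}\ \mathbb E_P\big[\pi(\log\psi-c-\xi)-H_p\big]\ge0 .$$

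The objective is continuous, linear in $P$, and concave in $\psi$. By the minimax theorem, one $\psi\in\Psi$ makes it nonnegative for every $P\in\mathcal P_p$. Define

$$d(g)=\max_y\big[H_p(g,y)-\pi\{\log\psi(g,y)-c-\xi\}\big].$$

Then (4) holds. Choosing the $P$ that pairs each $g$ with a maximizing $y$ gives $\sum_gp(g)d(g)\le0$. All quantities are bounded uniformly in $p$. □

### A.2 Proof of Theorem 6.2

#### A.2.1 Achievability

*Proof.* Fix the panel and labels. Let $\bar e_t=\sum_j\lambda_je_j$ be the weighted error at the start of round $t$. We define three events whose probabilities tend to one uniformly.

**Accuracy of the pilot.** Represent the randomness of Stage 2 by seeds that are independent of the pilot. The pilot affects the weights only through the levels $\eta_t$. These are nonincreasing because $u_t$ is nonincreasing, so there are at most $(T+1)^m$ possible level sequences.

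Fix the seeds. For each level sequence, running all $T$ rounds without stopping produces $Tn_0$ nominees that do not depend on the pilot. The actual run agrees with one of these runs until it stops. By Hoeffding's inequality, every actual nominee satisfies

$$|\widehat e_j-e_j|\le\xi \tag{10}$$

except with probability at most $2(T+1)^{m+1}n_0e^{-2n_0\xi^2}$. This tends to zero because $T=O(\log M)$ and $n_0\ge\sqrt{\log M}$.

**Quality of the nominees.** Except with probability at most $Te^{-2n_0\xi^2}$, every round has a nominee with $e_j\le\bar e_t+\xi$. With (10), this gives $u_t\le\bar e_t+2\xi$. Every completed round therefore satisfies

$$\bar e_t\ge F(\eta_t)+\xi. \tag{11}$$

**Growth of the best judge's weight.** Let $Z_t$ indicate a label request in round $t$. Let $X_t$ be the change in $\log W_b$ minus $(c+\xi)Z_t$, with $X_t=0$ after stopping.

Condition on the past, including the nominees of round $t$, and on the item $i$. Since $\gamma K\le1/4$ and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, inequality (4) shows that the conditional mean of $X_t$ is

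$$\gamma\pi\{\log\psi(g_{ib},Y_i)-c-\xi\}+(1-\gamma\pi)\log\{1+\gamma d(g_{ib})\}\ \ge\ \gamma H_p(g_{ib},Y_i)-2\gamma^2K^2 .$$

Averaging over $i$, and writing $a_t$ for the slope at level $\eta_t$, gives

$$\mathbb E(X_t\mid\text{past})\ge\gamma\{\bar e_t-F(\eta_t)+(1+a_t)(\eta_t-e_b)\}-\gamma\xi/2. \tag{12}$$

The variables $X_t$ are bounded by a constant. By the maximal Azuma inequality, with probability tending to one all partial sums of $X_t-\mathbb E(X_t\mid\text{past})$ are at least $-T^{2/3}$.

**Selection.** Work on these three events, and suppose that

$$e_{\widehat b}>F(e_b+\xi)+4\xi. \tag{13}$$

By (10), every $u_t$ exceeds $F(e_b+\xi)+3\xi$. The level in $(e_b,e_b+\xi]$ is therefore always admissible. Thus $\eta_t\ge e_b$, and the procedure never stops for lack of a level. By (11) and (12), each completed round has conditional mean at least $\gamma\xi/2$.

Condition (3) gives $W_b\le\sum_jW_j\le1$ throughout. If Stage 2 completes $\tau$ rounds and requests $n$ labels, then

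$$\tau\gamma\xi/2-T^{2/3}\le\sum_tX_t\le\log M-(c+\xi)n.$$

If $\tau=T$, this implies $\log M\le T^{2/3}$. Otherwise $n=B-n_0$, and it implies $(c+\xi)(B-n_0)\le\log M+T^{2/3}$. Both inequalities fail for large $M$. Hence (13) is false, and

$$e_{\widehat b}-e_b\le R(e_b+\xi,c+2\xi)+5\xi .$$

The first claim of part (a) follows from (8).

**Uniform labeling.** Run the same procedure with $R_{\mathrm u}$. Its labeling probability does not depend on the item, so the coin can be tossed before the item is drawn. Label $B$ independent uniform items in advance and use the first $n_0$ as the pilot. When the coin calls for a label, use the next labeled item. Otherwise draw a fresh item. This implementation has the same distribution as the procedure just analyzed. □

#### A.2.2 Converse

*Proof.* **Construction.** By continuity in $\eta$, some family feasible in (2) has mean error below $\eta$ and mean $r$ above $\Delta$. Replace each $P_w$ by $(1-x)P_w+x\,p_w\otimes q_w$ for a small $x>0$. By convexity of KL divergence, its information is then at most $(1-x)c$. We may therefore assume, for some $\kappa\in(0,1/2)$, that

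$$\bar e:=\sum_w\nu_we(P_w)<\eta,\qquad \bar r:=\sum_w\nu_wr(P_w)>\Delta,\qquad \max_wI(P_w)<(1-2\kappa)c.$$

Assign a type $w$ to each item, with proportions tending to $\nu_w$. Write $P_i,p_i,q_i$ for the distributions attached to item $i$. Draw all predictions $g_{ij}\sim p_i$ independently. Then draw a uniform judge $J$ and independent labels $Y_i\sim P_i(\cdot\mid g_{iJ})$.

The mean of $e_J$ tends to $\bar e$, and the mean error of every other judge tends to $\bar e+\bar r$. Since $N/\log M\to\infty$, Hoeffding's inequality and a union bound show that the event

$$\mathcal E=\{b=J,\ e_b\le\eta,\ \text{gap}\ge\Delta\}$$

has probability tending to one.

A procedure sees the panel and could search it for unusually informative items. The next step rules this out.

**A property of the panel.** Let $z_i=P_i/(p_i\otimes q_i)$ on the support of $p_i\otimes q_i$. Since $\log\mathbb E_{P_i}z_i^\theta=\theta I(P_i)+O(\theta^2)$, we can fix $\theta\in(0,\kappa/8)$ with

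$$\mathbb E_{P_i}z_i^\theta\le\rho:=e^{\theta(1-2\kappa)c}\qquad\text{for all }i.$$

Put $\phi_i(g)=\sum_yP_i(y\mid g)z_i(g,y)^\theta$. This function lies in $[0,K_1]$ for a constant $K_1$, and its mean under $p_i$ is at most $\rho$.

A *history* $\omega$ is a sequence of pairs $(i,y)$ with distinct items and $q_i(y)>0$. Set $A=M^{1-\kappa}$ and

$$\Lambda_j(\omega)=\prod_{(i,y)\in\omega}z_i(g_{ij},y),\qquad v_j(\omega)=\frac{\Lambda_j}{M}\Big(\frac{\Lambda_j}{A}\Big)^\theta\mathbf 1\{\Lambda_j\le A\},\qquad V(\omega)=\sum_jv_j(\omega).$$

Each $v_j$ is at most $M^{-\kappa}$, so $\sum_jv_j^2\le M^{-\kappa}V$.

Fix $\omega$ and an item $i$ outside it. The predictions on $i$ are independent of the weights $v_j(\omega)$. Conditional on those weights, Hoeffding's inequality gives

$$\sum_jv_j(\omega)\phi_i(g_{ij})\le\rho V(\omega)+K_1M^{-\kappa/4}\sqrt{V(\omega)} \tag{14}$$

except with probability at most $\exp(-2M^{\kappa/2})$.

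There are at most $B(N|\mathcal Y|)^B=\exp(M^{o(1)})$ pairs $(\omega,i)$ with $|\omega|<B$. Thus (14) holds for all of them with probability tending to one. By Markov's inequality, we can fix panels for which it holds and $\Pr(\mathcal E\mid\text{panel})\to1$.

**Bounding PCS.** It suffices to consider deterministic procedures that request exactly $B$ distinct items. Let $\omega_t$ be the history after $t$ requests. Let $Q$ be its distribution when the labels are instead independent with $Y_i\sim q_i$. Then

$$\Pr(J=j,\ \omega_t=\omega)=Q(\omega)\Lambda_j(\omega)/M. \tag{15}$$

Define

$$U_t=\mathbb E\min\{1,(\Lambda_J(\omega_t)/A)^\theta\}=\Pr\{\Lambda_J(\omega_t)>A\}+\mathbb E_QV(\omega_t).$$

In particular, $\mathbb E_QV(\omega_t)\le1$. If $i$ denotes the next requested item, (14) and (15) give

$$U_{t+1}\le\Pr\{\Lambda_J(\omega_t)>A\}+\mathbb E_Q\sum_jv_j(\omega_t)\phi_i(g_{ij})\le\rho U_t+K_1M^{-\kappa/4}.$$

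Since $U_0=A^{-\theta}$ and $\rho^B\le M^{\theta(1-2\kappa)}$,

$$U_B\le M^{-\theta\kappa}+BK_1M^{\theta-\kappa/4}\longrightarrow0.$$

The output is a function of $\omega_B$, so (15) also gives

$$\Pr(\widehat b=J)\le\Pr\{\Lambda_J(\omega_B)>A\}+A/M\le U_B+M^{-\kappa}\longrightarrow0. \tag{16}$$

The bound is uniform over procedures. Conditioning the label distribution on $\mathcal E$ proves part (b). □

### A.3 Proof of Lemma 6.3

*Proof.* **The first information bound.** Fix the marginals $p,q$ of $P$. Every coupling of them has the same value $s=e+r>0$. Let

$$k(x)=\tfrac12\log\{1+2x/(s-x)^2\},$$

an increasing bijection from $[0,s)$ onto $[0,\infty)$. For $\theta\ge0$, define

$$\Phi(\theta)=\max_{P'}\{\theta r(P')-I(P')\},$$

where $P'$ ranges over couplings of $p$ and $q$.

By strict concavity the maximizer $P_\theta$ is unique. Hence $\Phi(0)=0$ and $\Phi'(\theta)=x_\theta:=r(P_\theta)$. Entropy has infinite slope at zero, so $P_\theta$ is positive on the support of $p\otimes q$. The Lagrange conditions for the marginal constraints then give

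$$P_\theta(g,y)=\alpha_g\beta_y(1+\kappa\mathbf 1\{g=y\}),\qquad\kappa=e^\theta-1,$$

for nonnegative vectors $\alpha,\beta$.

Write $A_1=\sum_g\alpha_g$, $A_2=\sum_g\beta_g$, and $S=\sum_g\alpha_g\beta_g$. Then

$$A_1A_2+\kappa S=1,\qquad A_1A_2-S=s-x_\theta,\qquad p_g=\alpha_g(A_2+\kappa\beta_g),\qquad q_g=\beta_g(A_1+\kappa\alpha_g).$$

Expanding $x_\theta=\sum_g\{P_\theta(g,g)(A_1A_2+\kappa S)-p_gq_g\}$ gives $x_\theta=\kappa T_1+\kappa^2T_2$, where

$$T_1=\sum_g\alpha_g\beta_g(A_1A_2+S-A_1\beta_g-A_2\alpha_g),\qquad T_2=\sum_{g\ne y}\alpha_g\beta_g\alpha_y\beta_y .$$

The matrices $D_1=A_1\operatorname{diag}(\alpha)-\alpha\alpha^\top$ and $D_2=A_2\operatorname{diag}(\beta)-\beta\beta^\top$ are positive semidefinite, and $T_1=\operatorname{tr}(D_1D_2)$. Since $S\le\|\alpha\|_2\|\beta\|_2\le A_1A_2$,

$$T_1\le\operatorname{tr}D_1\operatorname{tr}D_2=(A_1^2-\|\alpha\|_2^2)(A_2^2-\|\beta\|_2^2)\le(A_1A_2-\|\alpha\|_2\|\beta\|_2)^2\le(s-x_\theta)^2 .$$

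Also,

$$T_2=2\sum_{g<y}P_\theta(g,y)P_\theta(y,g)\le\tfrac12\sum_{g<y}\{P_\theta(g,y)+P_\theta(y,g)\}^2\le\tfrac12(s-x_\theta)^2 .$$

Consequently $2x_\theta\le(e^{2\theta}-1)(s-x_\theta)^2$, which implies $x_\theta\le k^{-1}(\theta)$.

For $0<x<r(P)$, take $\theta=k(x)$. The equality case of Young's inequality gives

$$I(P)\ge\theta x-\Phi(\theta)\ge\theta x-\int_0^\theta k^{-1}(u)\,du=\int_0^xk(u)\,du .$$

Letting $x\uparrow r(P)$ proves $I(P)\ge C(e(P),r(P))$.

**The second information bound.** If $s\le1/2$, then

$$\log\frac{s+x}{s-x}=\frac12\log\Big(1+\frac{4sx}{(s-x)^2}\Big)\le k(x),$$

so the first bound implies the second. Now suppose $s>1/2$. We have $s<1$, since $s=1$ forces disjoint supports and hence $r=0$. Data processing applied to the event $\{g\ne y\}$ gives

$$I(P)\ge\mathrm{KL}\big(\mathrm{Ber}(s-r)\,\|\,\mathrm{Ber}(s)\big)=\int_0^r\log\frac{s+xs/(1-s)}{s-x}\,dx\ge C_{\mathrm u}(e,r).$$

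**Equality.** For $s\le1/2$, choose $u$ with $2u(1-u)=s$. For $0\le x\le s$, consider the binary distribution

$$\begin{pmatrix}(1-u)^2+x/2&(s-x)/2\\(s-x)/2&u^2+x/2\end{pmatrix}.$$

Its marginals do not depend on $x$, and it has $e=s-x$ and $r=x$. Its information is zero at $x=0$, with derivative equal to half the log odds ratio. The product of the diagonal entries is $(s-x)^2/4+x/2$, so this derivative is $k(x)$. Its information at $x=r$ is therefore $C(e,r)$.

**Convexity.** We first show that

$$f(x,l)=x^{-1}\log(1+x/l^2)$$

is jointly convex for $x,l>0$. Since $f(t^2x,tl)=t^{-2}f(x,l)$, it suffices to check the Hessian at $l=1$. With $w=x/(1+x)$,

$$f_{ll}=2(1-w)(3-2w),\qquad f_{xl}=2(1-w)^2,$$

$$f_{xx}=\frac2{x^3}\Big\{\log(1+x)-w-\frac{w^2}2\Big\}=2(1-w)^3\sum_{n\ge0}\frac{w^n}{n+3}.$$

Because $1/(n+3)\ge\frac13(2/3)^n$, the series is at least $1/(3-2w)$. Thus $f_{ll}>0$ and $f_{xx}f_{ll}\ge f_{xl}^2$.

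Substituting $x=\tau r$ in (5) gives

$$rC(e,r)=\int_0^1\tau\,r\,f\Big(\frac{2\tau}{r},\frac{e+(1-\tau)r}{r}\Big)d\tau .$$

For each $\tau\in(0,1)$, the integrand is $\tau$ times the perspective of $f$, composed with the affine map $(e,r)\mapsto(2\tau,\ e+(1-\tau)r,\ r)$. It is therefore convex, and so is the integral. □

### A.4 Proof of Theorem 6.4

#### A.4.1 Evaluation of the thresholds

*Proof.* **Ordinal scores.** We have

$$|g-y|=\int_0^1\big|\mathbf 1\{g>t\}-\mathbf 1\{y>t\}\big|\,dt.$$

Thresholding therefore writes $(e(P),r(P))$ as an average over finitely many binary distributions. By data processing, each has information at most $I(P)$. Conversely, all distributions on $\{0,1\}^2$ are available for the ordinal score. Its functions $R$ and $R_{\mathrm u}$ thus equal those of the binary categorical score, and it suffices to treat categorical scores.

**Sequential labeling.** For $c>0$, Lemma 6.3(b) shows that

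$$\mathcal S_c=\{(e,r):e\ge0,\ r>0,\ rC(e,r)-cr\le0\}$$

is convex. Consider a family with $\max_wI(P_w)\le c$ and averages $(\bar e,\bar r)$, where $\bar r>0$. By Lemma 6.3(a), each point $(e(P_w),r(P_w))$ with positive second coordinate lies in $\mathcal S_c$. Each remaining point enters $\mathcal S_c$ when its second coordinate is raised to a sufficiently small positive value. Convexity and monotonicity in $r$ give

$$C(\bar e,\bar r)\le c. \tag{17}$$

If $c<C(\eta,\Delta)$, then (17) implies $R(\eta,c)<\Delta$. By Theorem 6.2(a), $\lfloor\log M/c\rfloor$ labels give regret below $\Delta$ with probability tending to one whenever $e_b\le\eta$. Under the gap condition, this is correct selection.

If $c>C(\eta,\Delta)$, choose $\Delta'>\Delta$ with $C(\eta,\Delta')\le c$ and $\eta+\Delta'\le1/2$. The equality case of Lemma 6.3(a) gives $R(\eta,c)\ge\Delta'>\Delta$. By Theorem 6.2(b), $\lfloor\log M/c\rfloor$ labels do not suffice for large $M$. This proves the first limit.

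**Uniform labeling.** The function $C_{\mathrm u}$ is jointly convex, by (6) and joint convexity of $x\log(x/y)$. Set $C_{\mathrm u}(e,0)=0$. Lemma 6.3(a) then gives $I(P)\ge C_{\mathrm u}(e(P),\max\{r(P),0\})$ for every $P$.

By Jensen's inequality and monotonicity, $R_{\mathrm u}(\eta,c)<\Delta$ whenever $c<C_{\mathrm u}(\eta,\Delta)$. Theorem 6.2(a) gives the upper bound on $B^*_{\mathrm{two}}$, using uniform labeling. □

#### A.4.2 Converse for two-stage designs

*Proof.* Let $c>C_{\mathrm u}(\eta,\Delta)$ and $B=\lfloor\log M/c\rfloor$. Choose $0<\eta'<\eta$ and $\Delta'>\Delta$ with $\eta'+\Delta'<1/2$ and $C_{\mathrm u}(\eta',\Delta')<c$. Put

$$\beta=2(\eta'+\Delta'),\qquad f=\eta'/\beta,\qquad I_0=\mathrm{KL}\big(\mathrm{Ber}(f)\,\|\,\mathrm{Ber}(1/2)\big).$$

Then $\beta I_0=C_{\mathrm u}(\eta',\Delta')$. Fix $\kappa>0$ with $(\beta+\kappa)I_0<(1-3\kappa)c$.

**Construction.** Take $N=M$. Divide the judges into $n_g=\lfloor M^\kappa\rfloor$ groups, each of size at least $M^{1-\kappa}/2$. For each group $u$, draw a region $\mathcal A_u$ by including each item independently with probability $\beta$. Judges in that group predict independent fair bits on $\mathcal A_u$ and zero elsewhere.

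Choose a uniform group $U$ and a uniform judge $J$ within it. On $\mathcal A_U$, obtain the labels by flipping the predictions of $J$ independently with probability $f$. Set all other labels to zero.

Judge $J$ has mean error $\eta'$. Every other judge has mean error at least $\beta/2=\eta'+\Delta'$. The event $\mathcal E$ of Appendix A.2.2 therefore has probability tending to one.

Call a group *exposed* by an item set $S$ if $|S\cap\mathcal A_u|>(\beta+\kappa)B$. For fixed $|S|\le B$, the groups are exposed independently, each with probability at most $e^{-2\kappa^2B}$. By Hoeffding's inequality, the exposed fraction is at most

$$e^{-2\kappa^2B}+n_g^{-1/4} \tag{18}$$

except with probability $e^{-2\sqrt{n_g}}$. There are at most $(N+1)^B$ such sets. We can thus fix regions and panels for which (18) holds for all $S$ and the conditional probability of $\mathcal E$ tends to one.

**Bounding PCS.** The labels are binary, so a deterministic two-stage procedure has at most $2^{B_1}=M^{o(1)}$ possible final sets of labeled items. The bound (18) is at most a fixed negative power of $M$. Hence, with probability tending to one, none of these sets exposes $U$. Condition on such a value of $U$.

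Use the reference distribution under which labels are fair bits on $\mathcal A_U$ and zero elsewhere. Each newly labeled item in $\mathcal A_U$ multiplies the likelihood ratio $\Lambda_J$ by $2(1-f)$ or $2f$, with probabilities $1-f$ and $f$, independently of the past. Other items leave it unchanged.

Thus $\log\Lambda_J$ is a stopped sum of at most $(\beta+\kappa)B$ independent bounded variables with mean $I_0$. Since $(\beta+\kappa)BI_0<(1-3\kappa)\log M$, the maximal Hoeffding inequality gives $\Pr(\Lambda_J>M^{1-2\kappa}\mid U)\to0$. Applying the change of measure in (16) within the group yields

$$\Pr(\widehat b=J\mid U)\le o(1)+\frac{M^{1-2\kappa}}{M^{1-\kappa}/2}\longrightarrow0.$$

The bounds are uniform over deterministic procedures and extend to randomized ones by averaging. Conditioning on $\mathcal E$ proves the second limit.

Both upper bounds were proved for regret below $\Delta$ without a gap condition. Both lower bounds use labels on which such regret requires correct selection. This gives the last sentence of the theorem. □

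### A.5 Proof of Proposition 6.5

*Proof.* **A bound on $R$.** Consider a family feasible in (2) with $\bar r>0$. Apply Jensen's inequality to the double integral in (5). Using (17) and $\bar e+\bar r\le1$,

$$c\ge C(\bar e,\bar r)\ge\frac{\bar r^2/2}{\bar e^2+2\bar e\bar r/3+\bar r^2/6+2\bar r/3}\ge\frac{\bar r^2}{2\eta^2+8\bar r/3}.$$

Solving this quadratic inequality gives

$$R(\eta,c)\le\eta\sqrt{2c}+8c/3. \tag{19}$$

The bound also holds at $c=0$, where every feasible distribution is a product.

**Selection under a prior.** For a fixed panel, there are finitely many deterministic procedures and finitely many label vectors. By the minimax theorem, it suffices to prove the regret bound under an arbitrary prior on labels with $e_b\le\eta$.

Before request $t$, let $P_{t,i}$ be the posterior distribution of $(g_{ib},Y_i)$. Request an item attaining $c_t=\max_iI(P_{t,i})$. Since $g_{ib}$ is a function of $b$, data processing and the chain rule give

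$$\mathbb E\sum_{t=1}^Bc_t\le\log M.$$

At the end, choose $t$ uniformly from $\{1,\ldots,B\}$. Return an independent draw from the posterior of $b$ before request $t$. Given the history at that time, its expected regret is $N^{-1}\sum_ir(P_{t,i})$. The posterior mean of $e_b$ is $N^{-1}\sum_ie(P_{t,i})\le\eta$, so this regret is at most $R(\eta,c_t)$. Inequality (19) and Jensen's inequality prove the stated bound.

**Sharpness.** Suppose the bound held with constants $A<2$ and $A'$ in place of $2$ and $8/3$. Fix $\eta\in(0,1/2)$, a small $\Delta>0$, and $c>C(\eta,\Delta)$. Appendix A.4.1 gives $R(\eta,c)>\Delta$. By Theorem 6.2(b), budget $\lfloor\log M/c\rfloor$ then forces worst-case expected regret at least $(1-o(1))\Delta$.

Letting $M\to\infty$ and then $c\downarrow C(\eta,\Delta)$ gives

$$\Delta\le\eta\sqrt{A\,C(\eta,\Delta)}+A'C(\eta,\Delta).$$

Dividing by $\Delta$ and letting $\Delta\downarrow0$, (7) yields $1\le\sqrt{A/2}$, a contradiction. □
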